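# Uniformly consistent inverse optimal control for noisy indefinite single-input linear-quadratic systems requires horizon 2n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider discrete-time finite-horizon linear-quadratic Inverse Optimal Control (IOC) with unit control weight and known, controllable, invertible dynamics of order $n$. A horizon of $n+1$ time points is known to suffice for consistent estimation of the state cost, even an indefinite one. We ask when consistency can be uniform over all well-posed costs of bounded norm. For every single-input system with nondegenerate Gaussian initial state, process noise and observation noise, and for a large enough norm bound, this is possible if and only if the longest horizon is at least $2n$. Below that horizon, the worst-case error of every estimator stays proportional to the norm bound, however many trajectories are observed. From that horizon on, a linear least-squares estimator attains the optimal rate $M^{-1/2}$ from $M$ trajectories. With several inputs, twice the smallest controllability index is necessary and twice the largest is sufficient. The obstruction needs an indefinite cost and both kinds of noise: if any of the three is absent, the uniform rate already holds at horizon $n+1$.

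## 1 Introduction

Inverse Optimal Control (IOC) recovers an agent's objective from demonstrations. Since the objective is unknown when the data are collected, it matters whether one sample size works for every objective that the model allows.

For discrete-time finite-horizon linear-quadratic problems with positive semi-definite state cost, consistent estimators are known under observation noise [2, 3] and under process noise [4]. Zhang and Ringh [1] treat both noises together and allow an indefinite cost. They characterize well-posedness of the forward problem, and they prove identifiability and consistency for bounded parameters when the longest horizon $\nu$ is at least $n+1$. Their simulations lead them to conjecture the rate $M^{-1/2}$ [1, Sec. 6.2].

These statements concern one fixed cost, and recent quantitative results do not settle the question of uniformity. Yu and Ni [5] give perturbation bounds in terms of conditioning indices, for semi-definite costs in continuous time. Schlaginhaufen and Kamgarpour [6] give fast rates and a local minimax bound for entropy-regularized inverse reinforcement learning. In system identification, Tsiamis and Pappas [7] obtain hard instances from poorly excited dynamics, whereas our dynamics are fixed and known. The closest results in spirit are the impossibility theorems of Gleser and Hwang [8] and Dufour [9] for errors-in-variables and nearly unidentified models.

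We show that such an impossibility occurs in the model of [1], although the parameters are bounded and identifiable and all noise covariances are fixed and positive definite. Let $\underline\kappa$ and $\bar\kappa$ be the smallest and largest controllability indices. For controllable invertible dynamics, our contributions are as follows.

1. For nondegenerate Gaussian data, a large enough norm bound and $\nu<2\underline\kappa$, no estimator is uniformly consistent (Theorem 4.2 and Remark 4.3).
2. For $\nu\ge2\bar\kappa$, finite fourth moments and a nondegenerate initial state, a least-squares estimator converges uniformly at rate $M^{-1/2}$. It needs only $\nu\ge\bar\kappa+1$ if the cost is positive semi-definite or one of the noises vanishes (Theorem 5.1).
3. The two bounds meet when $\underline\kappa=\bar\kappa$ (Theorem 5.3). This covers every single-input system, and almost every system whose number of inputs divides $n$.

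Section 2 states the problem. Section 3 analyzes the forward problem near the boundary of well-posedness. Sections 4 and 5 prove the lower and upper bounds, Section 6 gives an explicit example, and Section 7 concludes. Two auxiliary proofs are in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_{L^2}=(\mathbb E\|x\|^2)^{1/2}$. The pseudo-inverse is $X^\dagger$, and $i:j$ stands for $i,\dots,j$. We write $\tilde x=[x^T,1]^T$. If $X$ has $n+1$ columns, $X^{\rm lin}$ consists of the first $n$. The positive constants $c,C$ may change from line to line. They may depend on the system, $\nu$, the norm bound $\varphi$, and the distributions in Assumption 2.2, but not on the unknown cost or on $M,\varepsilon,\delta$.

## 2 Problem formulation

We use the model of [1]. A trial has a random horizon $N\in\{2,\dots,\nu\}$ and starts at time $t_0=\nu-N+1$, with $x_1=\dots=x_{t_0}=\bar x$. The agent knows $N$, sees the state, and solves

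$$
\begin{aligned}
\min\;&\mathbb E\Big[\sum_{t=t_0}^{\nu}\big(\tfrac12x_t^TQx_t+q^Tx_t\big)+\sum_{t=t_0}^{\nu-1}\tfrac12\|u_t\|^2\Big]\\
\text{s.t. }&x_{t+1}=Ax_t+Bu_t+d+w_t,\qquad t=t_0:\nu-1 .
\end{aligned}\tag{1}
$$

Here $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $d\in\mathbb R^n$ are known. The unknown is $\theta=[Q\;\;q]$, with $Q$ symmetric. We observe $M$ independent copies of $(N,y_{1:\nu})$, where $y_t=x_t+v_t$.

**Assumption 2.1 (System).** $A$ is invertible, $\operatorname{rank}B=m$, and $(A,B)$ is controllable.

With $\mathcal C_k=[B,AB,\dots,A^{k-1}B]$, the extreme controllability indices are

$$
\underline\kappa=\max\{k:\operatorname{rank}\mathcal C_k=km\},\qquad
\bar\kappa=\min\{k:\operatorname{rank}\mathcal C_k=n\}.
$$

Both equal $n$ if $m=1$. For almost every $(A,B)$ they equal $\lfloor n/m\rfloor$ and $\lceil n/m\rceil$.

**Assumption 2.2 (Noise and excitation).** The random elements $(\bar x,N)$, $w_t$ and $v_t$ are mutually independent, have finite fourth moments, and have laws that do not depend on $\theta$. The noises have mean zero and known covariances $\Sigma_w,\Sigma_v\succeq0$. Moreover, $\mathbb P(N=\nu)>0$ and $\operatorname{cov}(\bar x\mid N=\nu)\succ0$.

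The next assumption is used only for lower bounds.

**Assumption 2.3 (Nondegenerate Gaussian data).** The noises are Gaussian with $\Sigma_w,\Sigma_v\succ0$. Given any horizon of positive probability, $\bar x$ is Gaussian with positive definite covariance.

We call (1) *homogeneous* if $d$, $q$ and $w_t$ are zero. Define the symmetric matrix $\mathcal H(Q)$ by

$$
u^T\mathcal H(Q)u=\sum_{t=1}^{\nu-1}\|u_t\|^2+\sum_{t=2}^{\nu}x_t^TQx_t,\qquad x_1=0,\quad x_{t+1}=Ax_t+Bu_t .\tag{2}
$$

Eliminating $u_{\nu-1},\dots,u_1$ in turn gives the pivots $\mathfrak R_t=I+B^TP_{t+1}B$, where

$$
P_\nu=Q,\qquad P_t=Q+A^TP_{t+1}A-A^TP_{t+1}B\,\mathfrak R_t^{-1}B^TP_{t+1}A .
$$

By [1, Thm. 3.1, Prop. 3.4, Cor. 3.5], problem (1) is solvable for all initial states and horizons if and only if every $\mathfrak R_t\succ0$, that is, $\mathcal H(Q)\succ0$. The value function is then $\frac12x^TP_tx+\eta_t^Tx$ plus a constant, and the unique optimal control is $u_t=-K_t\tilde x_t$. The quantities $P_t,\eta_t,K_t$ are those of the noise-free problem.

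For $\varphi>0$ and $0\le\delta<1$, let

$$
\Theta(\varphi,\delta)=\{\theta:\|\theta\|_F\le\varphi,\ \mathcal H(Q)\succ\delta I\}.
$$

Up to an equivalent norm, $\Theta(\varphi,0)$ is the parameter set of [1]. A margin $\delta$ means that (2) stays positive definite when the control weight is lowered to $(1-\delta)I$.

**Problem 2.4 (Uniformly consistent IOC).** For which $\nu$ is there an estimator $\hat\theta_M$ such that, for every $\varepsilon>0$,

$$
\sup_{\theta\in\Theta(\varphi,0)}\mathbb P_\theta(\|\hat\theta_M-\theta\|_F\ge\varepsilon)\to0\quad\text{as }M\to\infty\,?
$$

## 3 Forward problem analysis

A bound on an indefinite $Q$ does not bound the Riccati matrices. We first limit the ways in which they can grow, and then construct costs that exploit the growth that remains.

### 3.1 Consequences of well-posedness

**Lemma 3.1 (Riccati bounds).** *Under Assumption 2.1, let $\theta\in\Theta(\varphi,0)$, $2\le r\le\nu$ and $0\le j\le r-2$. Then:*

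1. *$\|B^T(A^T)^jP_rB\|\le C$.*
2. *$\|P_r\|\le C$ if $r\ge\bar\kappa+1$ or $Q\succeq0$.*
3. *$\|P_rA^jB\|\le C\delta^{-1/2}$ if $\theta\in\Theta(\varphi,\delta)$ with $\delta>0$.*

**Proof.** The number $x^TP_rx$ is twice the optimal homogeneous cost from $x_r=x$. Using zero controls gives $P_r\preceq CI$, so $D:=CI-P_r\succeq0$.

Let $x\in\operatorname{Im}\mathcal C_{r-1}$. Steer $x_1=0$ to $x_r=x$ with controls of norm at most $C\|x\|$, and continue optimally. Since (2) is nonnegative, $x^TP_rx\ge-C\|x\|^2$. Hence

$$
\|D^{1/2}x\|\le C\|x\|\qquad\text{for }x\in\operatorname{Im}\mathcal C_{r-1}.
$$

This proves 1), and also 2) for $r\ge\bar\kappa+1$. If $Q\succeq0$, then $0\preceq P_r\preceq CI$.

For 3), the minimization defining $x^TP_rx$ has a principal submatrix of $\mathcal H(Q)\succ\delta I$ as its quadratic part, and its other coefficients are bounded. Thus $\|D\|\le C/\delta$, and we use $\|Dx\|\le\|D\|^{1/2}\|D^{1/2}x\|$. ∎

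**Lemma 3.2 (Stationarity).** *Under Assumption 2.1, let $\theta\in\Theta(\varphi,0)$ and $N=\nu$. For $t=1:\nu-1$,*

$$
u_t+\sum_{r=t+1}^{\nu}B^T(A^T)^{r-t-1}\theta\tilde x_r=\sum_{r=t+1}^{\nu}B^T(A^T)^{r-t-1}P_rw_{r-1}.\tag{3}
$$

*Moreover, there are matrices $X_r$, with $\|X_r\|\le C$, $X_\nu=I$ and $X_1$ invertible, such that noise-free optimal trajectories satisfy $\tilde x_r=X_rX_1^{-1}\tilde x_1$.*

**Proof.** Put $p_r=P_r(x_r-w_{r-1})+\eta_r$ and $p_{\nu+1}=0$. Differentiating Bellman's equation in the control and in the state gives $u_t=-B^Tp_{t+1}$ and $P_rx_r+\eta_r=\theta\tilde x_r+A^Tp_{r+1}$. Hence $p_r=\theta\tilde x_r-P_rw_{r-1}+A^Tp_{r+1}$, which iterates to (3).

Without noise, (3) and $x_t=A^{-1}(x_{t+1}-Bu_t-d)$ express $\tilde x_t$ linearly in $\tilde x_{t+1:\nu}$ with bounded coefficients. Therefore $\tilde x_r=X_r\tilde x_\nu$ with $X_r$ bounded. The vectors $\tilde x_1$ span $\mathbb R^{n+1}$, so $X_1$ is invertible. ∎

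### 3.2 A family of nearly ill-posed costs

Throughout this subsection, Assumption 2.1 holds and $\underline\kappa<\nu<2\underline\kappa$. Put

$$
k=\underline\kappa,\qquad\tau=\nu-k+1\in\{2,\dots,k\}.
$$

We use part of the Brunovský form [10]. Choose $E\in\mathbb R^{m\times n}$ with $E\mathcal C_k=[0,\dots,0,I]$, and define

$$
E_j=EA^{k-j}\quad(j=1:k),\qquad F=EA^k,\qquad A_F=A-BF,\qquad\zeta_t=u_t+Fx_t .
$$

Along the trajectories in (2) we have $E_jx_r=\zeta_{r-j}$, where $\zeta_t=0$ for $t\le0$. Let $H(Q)$, with $m\times m$ blocks $H_{st}$, be the matrix of (2) in the variables $\zeta_{1:\nu-1}$. It is congruent to $\mathcal H(Q)$ through a fixed invertible matrix. If $Q=\sum_{i,j=1}^kE_i^TG_{ij}E_j$ with $G$ symmetric, then

$$
H_{st}(Q)=H_{st}(0)+\sum_{r\le\nu}G_{r-s,\,r-t},\qquad
H_{s\tau}(Q)=H_{s\tau}(0)+\sum_{j=1}^{k-1}G_{j+\tau-s,\,j},\tag{4}
$$

where blocks of $G$ with an index outside $1:k$ are zero. Let $H^\circ$ be $H$ with block row and column $\tau$ deleted.

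**Lemma 3.3 (A boundary point).** *There is a symmetric $Q^0$ such that $H^\circ(Q^0)\succ0$ and $H_{s\tau}(Q^0)=0$ for all $s$.*

**Proof.** The proof is in the Appendix. ∎

To any gain sequence $K_t$ we attach

$$
A_t=A-BK_t^{\rm lin},\qquad T_t=(I+A_tA_t^T)^{-1/2}.\tag{5}
$$

Note that $\|T_t\|\le1$ and $\|T_tA_t\|\le1$. Section 4 shows that a change of gain is visible in the data only after weighting by $T_t$. The next result gives costs that are far apart but have a small weighted gain difference.

**Proposition 3.4 (Hidden change of cost).** *Let Assumption 2.2 hold. There are $c_0,C_0>0$, depending only on $(A,B,\nu)$, with the following property. For every $a>0$ there are $h_0>0$ and symmetric matrices $Q_{\alpha,h}$, for $0\le\alpha\le a$ and $0<h\le h_0$, such that*

$$
\|Q_{\alpha,h}\|_F\le C_0(1+\alpha),\quad
\|Q_{\alpha,h}-Q_{0,h}\|_F\ge c_0\alpha,\quad
\mathcal H(Q_{\alpha,h})\succeq c\,h^{2\tau-1}I .\tag{6}
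$$

*Let $K_t$ and $K_t'$ be the gains of $[Q_{0,h}\;\,0]$ and $[Q_{\alpha,h}\;\,0]$. Let $T_t$ belong to $K_t$, and let $x'_t$ be the trajectory under $K'_t$. Then, given any horizon of positive probability,*

$$
\|T_tB(K_t'-K_t)\tilde x_t'\|_{L^2}\le C\alpha h,\qquad t=t_0:\nu-1 .\tag{7}
$$

*Here $c$ and $C$ may depend on $a$, but not on $\alpha$ or $h$.*

**Proof.** For $\sigma\in\mathbb R$ and a block column $Z$ with blocks $Z_1,\dots,Z_{\tau-1}\in\mathbb R^{m\times m}$, let

$$
Q=Q^0+\alpha E_k^TE_k+\sigma E_{k-1}^TE_{k-1}+\sum_{t=1}^{\tau-1}\big(E_k^TZ_tE_{k-\tau+t}+E_{k-\tau+t}^TZ_t^TE_k\big).\tag{8}
$$

By (4),

$$
H_{t\tau}=Z_t\ \ (t<\tau),\qquad H_{\tau\tau}=\sigma I,\qquad H_{t\tau}=0\ \ (t>\tau).\tag{9}
$$

Since $E_k^TE_k\succeq0$, we have $H^\circ\succ0$ on the compact segment $\mathcal S=\{(\alpha,\sigma,Z):0\le\alpha\le a,\ \sigma=0,\ Z=0\}$. We work in a small neighborhood of $\mathcal S$, on which $H^\circ\succeq cI$.

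*Step 1: the gains.* A problem started at $t>\tau$ has a principal submatrix of $H^\circ$ as its Hessian. Hence $K_t$ is defined and smooth in $(\alpha,\sigma,Z)$ for $t>\tau$.

For $t\le\tau$, consider the noise-free problem from $x_t=x$ with the extra constraint $\zeta_\tau=\mu$. Its Hessian is also a principal submatrix of $H^\circ$. Its optimal value therefore has the form

$$
\tfrac12\tilde x^T\Pi_t\tilde x+\mu^TL_t\tilde x+\tfrac12\mu^T\Gamma_t\mu ,
$$

and its first control is $u_t=-K_t^\circ\tilde x+J_t\mu$, with all coefficients smooth. At $t=\tau$ we have $K_\tau^\circ=[F\;\,0]$ and $J_\tau=I$, and (9) gives $\Gamma_\tau=\sigma I$.

Let $\tilde A=\left[\begin{smallmatrix}A&d\\0&1\end{smallmatrix}\right]$ and $\tilde B=\left[\begin{smallmatrix}B\\0\end{smallmatrix}\right]$. For $t<\tau$, the matrix $R_t=I+\tilde B^T\Pi_{t+1}\tilde B$ is a pivot of $H^\circ$, so $R_t\succ0$. Completing the square in $u_t$ gives

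$$
L_{t+1}\tilde B=-J_t^TR_t,\qquad
L_t=L_{t+1}(\tilde A-\tilde BK_t^\circ),\qquad
\Gamma_t=\Gamma_{t+1}-J_t^TR_tJ_t .\tag{10}
$$

The matrix $\Gamma_1$ is the Schur complement of $H^\circ$ in $H$. If $\Gamma_1\succ0$, the forward problem is well-posed, and minimizing over $\mu$ yields

$$
K_t=K_t^\circ+J_t\Gamma_t^{-1}L_t,\qquad t\le\tau .\tag{11}
$$

*Step 2: new coordinates.* Let $J$ be the block column of $J_1,\dots,J_{\tau-1}$. Neither $J$ nor $(K_t^\circ)^{\rm lin}$ depends on $d$. By (9), the homogeneous constrained problem from $x_1=0$ has a minimizer with $\zeta_{1:\tau-1}=-\Omega Z\mu$, where $\Omega\succ0$ is the leading block of $(H^\circ)^{-1}$. Along this trajectory,

$$
J_t\mu=\zeta_t+\big((K_t^\circ)^{\rm lin}-F\big)x_t ,
$$

and $x_t$ is linear in $\zeta_{1:t-1}$. Thus $J=-\Upsilon\Omega Z$, where $\Upsilon$ is smooth and block unit lower triangular.

Consequently, the map $(\alpha,\sigma,Z)\mapsto(\alpha,\sigma,J)$ fixes $\mathcal S$ pointwise and has an invertible derivative there. By the inverse function theorem and compactness, it is a diffeomorphism between neighborhoods of $\mathcal S$. From now on we use $(\alpha,\sigma,J)$ as coordinates. Note that $J=0$ if and only if $Z=0$.

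*Step 3: three structural facts.*

(a) *We have $\partial_\alpha L_t=O(\|J\|)$ for $t\le\tau$, and $\partial_\alpha K_t=O(\|J\|)$ for $t>\tau$.* Since $EA^jB=0$ for $0\le j\le k-2$, the vectors $E_kx_r$ with $r\le\nu$ do not depend on $u_{\tau:\nu-1}$. So when $Z=0$, neither $L_\tau$ nor any $K_t$ with $t>\tau$ depends on $\alpha$. In that case (10) also gives $L_t=L_\tau\tilde A^{\tau-t}$. The derivatives therefore vanish at $J=0$, and they are smooth.

(b) *For $t>\tau$, the matrix $K_t^{\rm lin}A_F^{t-\tau-1}B$ equals $FA_F^{t-\tau-1}B$ for all parameter values.* Indeed, by (9), the homogeneous optimal continuation from $x_{\tau+1}=B\mu$ is $\zeta_{\tau+1:\nu-1}=0$.

(c) *On $\mathcal S$ we have $L_t^{\rm lin}A^{t-\tau-1}B=-I$ for $t\le\tau$.* Substituting $u_\tau=\mu-Fx$ in the cost gives $\Gamma_\tau=\mathfrak R_\tau$ and $L_\tau^{\rm lin}=B^TP_{\tau+1}A-\mathfrak R_\tau F$. On $\mathcal S$ we have $\mathfrak R_\tau=0$, so $L_\tau^{\rm lin}A^{-1}B=-I$. Also $L_t^{\rm lin}=L_\tau^{\rm lin}A^{\tau-t}$ there.

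*Step 4: choice of scales.* Define $Q_{\alpha,h}$ by

$$
\sigma=h^{2\tau-1},\qquad J_t=h^{2\tau-1-t}I\quad(t<\tau).
$$

Then $\|J\|=O(h^\tau)$, and (10) gives

$$
\Gamma_t=\sigma\Big(I-\sum_{s=t}^{\tau-1}h^{2\tau-1-2s}R_s\Big).
$$

Every exponent in this sum is at least one. Hence $D_t:=\sigma\Gamma_t^{-1}$ satisfies $D_t=I+O(h)$ and $\partial_\alpha D_t=O(h)$. Equation (11) becomes

$$
K_t=K_t^\circ+\beta_tD_tL_t,\qquad\beta_t=h^{-t}\ \ (t<\tau),\qquad\beta_\tau=\sigma^{-1}.\tag{12}
$$

We can now verify (6). Its first bound follows from (8) for small $h$. The block matrix $[E_jA^{i-1}B]_{j,i=1}^k$ is unit triangular, so there is a fixed $Y$ with $E_kY=I$ and $E_jY=0$ for $j<k$. Then $Y^T(Q_{\alpha,h}-Q_{0,h})Y=\alpha I$, which gives the second bound. The third follows by block elimination from $H^\circ\succeq cI$, $\Gamma_1\succeq\frac12\sigma I$ and the boundedness of $Z$.

*Step 5: size of the trajectory.* Primes refer to $Q_{\alpha,h}$. We claim that

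$$
\|\tilde x_t'\|_{L^2}\le Ch^{1-t},\qquad\|L_t'\tilde x_t'\|_{L^2}\le C,\qquad t_0\le t\le\tau .\tag{13}
$$

This holds at $t=t_0$. For $t<\tau$, equations (10) and (12) give

$$
\begin{aligned}
\tilde x'_{t+1}&=(\tilde A-\tilde BK_t^{\circ\prime})\tilde x_t'-\beta_t\tilde BD_t'L_t'\tilde x_t'+[w_t^T,0]^T,\\
L'_{t+1}\tilde x'_{t+1}&=(I+\beta_tJ_t^TR_t'D_t')L_t'\tilde x_t'+(L'_{t+1})^{\rm lin}w_t .
\end{aligned}
$$

Since $\beta_t\|J_t\|\le h$, induction proves (13).

If $t_0\le\tau<t$, write $x_t'=A_F^{t-\tau-1}B\zeta'_\tau+x_t^\circ$. Then $x^\circ_{\tau+1}=A_Fx'_\tau+d+w_\tau$. By (b), the remainder $x_t^\circ$ obeys the closed-loop recursion, whose gains are bounded for $t>\tau$. Hence

$$
\|\tilde x_t^\circ\|_{L^2}\le Ch^{1-\tau}.\tag{14}
$$

If $t_0>\tau$, then (14) holds with $x_t^\circ=x_t'$.

*Step 6: proof of (7).* For $t>\tau$, fact (b) gives $(K_t'-K_t)\tilde x_t'=(K_t'-K_t)\tilde x_t^\circ$. By (a) and (14), this has $L^2$ norm at most $C\alpha h^\tau h^{1-\tau}=C\alpha h$, as required.

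For $t\le\tau$,

$$
(K_t'-K_t)\tilde x_t'=(K_t^{\circ\prime}-K_t^\circ)\tilde x_t'+\beta_t(D_t'-D_t)L_t'\tilde x_t'+\beta_tD_t(L_t'-L_t)\tilde x_t' .
$$

By (a) and (13), the three terms have $L^2$ norms at most $C\alpha h^{1-t}$, $C\alpha\beta_th$ and $C\alpha\beta_th^{\tau+1-t}$. Each is at most $C\alpha\beta_th$.

It remains to show that $\|T_tB\|\le C/\beta_t$. By (5) and (12), the matrix

$$
\beta_tT_tBD_tL_t^{\rm lin}=T_t\big(A-B(K_t^\circ)^{\rm lin}\big)-T_tA_t
$$

is bounded. Multiply it on the right by $A^{t-\tau-1}B$. By (c), $D_tL_t^{\rm lin}A^{t-\tau-1}B=-I+O(h)$, so $\beta_tT_tB$ is bounded. ∎

## 4 Indistinguishability analysis and the lower bound

A large gain amplifies the observer's uncertainty about the current state, and process noise prevents later measurements from removing that uncertainty. The following lemma quantifies this with constants that do not depend on the gains.

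**Lemma 4.1 (Information bound).** *Under Assumptions 2.2 and 2.3, condition on a horizon of positive probability. Let $\mathbb P$ and $\mathbb P'$ be the laws of $y_{1:\nu}$ under two gain sequences $K_t$ and $K_t'$. With $T_t$ attached to $K_t$, and $x_t'$ the trajectory under $K_t'$, put*

$$
\varrho^2=\sum_{t=t_0}^{\nu-1}\|T_tB(K_t'-K_t)\tilde x_t'\|_{L^2}^2 .
$$

*There are $c,C$, independent of both sequences, such that $\varrho\le c$ implies $\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)\le C\varrho^2$.*

**Proof.** The proof is in the Appendix. ∎

Define the minimax error probability

$$
\mathcal E_M(\varepsilon;\varphi,\delta)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta(\varphi,\delta)}\mathbb P_\theta(\|\hat\theta-\theta\|_F\ge\varepsilon).
$$

The estimator may use $\varphi$, $\delta$ and all the distributions in Assumption 2.2.

We use Le Cam's two-point method with Pinsker's inequality [11, Ch. 2]. If two parameters in $\Theta(\varphi,\delta)$ are at least $2\varepsilon$ apart, and their single-trial laws have Kullback–Leibler divergence $\mathrm{KL}$, then

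$$
\mathcal E_M(\varepsilon;\varphi,\delta)\ge\tfrac12\big(1-\sqrt{M\,\mathrm{KL}/2}\big).\tag{15}
$$

**Theorem 4.2 (No uniformly consistent estimator).** *Under Assumptions 2.1–2.3, let $\underline\kappa<\nu<2\underline\kappa$. There are $c_1,\varphi_0>0$, depending only on $(A,B,\nu)$, such that for each $\varphi\ge\varphi_0$ there are $C,\delta_0>0$ with*

$$
\mathcal E_M(\varepsilon;\varphi,\delta)\ \ge\ \frac12-C\varepsilon\sqrt M\;\delta^{\frac1{2(\nu-\underline\kappa)+1}}\tag{16}
$$

*for all $M\ge1$, $0<\varepsilon\le c_1\varphi$ and $0\le\delta\le\delta_0$. In particular,*

$$
\mathcal E_M(c_1\varphi;\varphi,0)\ge\tfrac12\qquad\text{for every }M .
$$

**Proof.** Take $\varphi_0=2C_0$ and $c_1=c_0/(4C_0)$. Apply Proposition 3.4 with $a=\varphi/(2C_0)$ and $\alpha=2\varepsilon/c_0\le a$.

For small $\delta>0$, choose $h$ so that the last bound in (6) equals $2\delta I$. Then $[Q_{0,h}\;\,0]$ and $[Q_{\alpha,h}\;\,0]$ lie in $\Theta(\varphi,\delta)$ and are at least $2\varepsilon$ apart. By (7) and Lemma 4.1, their conditional laws given $N$ have divergence at most $C\varepsilon^2h^2$, provided $\delta_0$ is small. The law of $N$ is the same under both, so this bound holds for $(N,y_{1:\nu})$ as well.

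Now (15) gives (16), since $2\tau-1=2(\nu-\underline\kappa)+1$. For $\delta=0$, use $\Theta(\varphi,\delta)\subset\Theta(\varphi,0)$ and let $\delta\downarrow0$. ∎

The estimate $\hat\theta=0$ has error at most $\varphi$. Thus, in the worst case, the data improve on it by at most a constant factor. This does not contradict [1, Thm. 5.5], which concerns a fixed parameter, because the hard pair here changes with $M$.

**Remark 4.3.** If $2\le\nu\le\underline\kappa$, even identifiability fails. Choose $E$ as in Section 3.2. No $Ex_r$ with $r\le\nu$ depends on the controls, so $Q=0$ and $Q=\alpha E^TE$ produce the same trajectories.

## 5 The IOC algorithm

Assume now that $\nu\ge\bar\kappa+1$. When $\nu\ge2\bar\kappa$, Lemma 3.1 bounds the noise in the last $\bar\kappa$ equations (3). We build the estimator on those equations.

### 5.1 Construction

Keep only the $M_\nu$ trials with $N=\nu$. Below, expectations for a single trial are conditional on this event. For $t=\nu-\bar\kappa:\nu-1$, let $\omega_t=y_{t+1}-Ay_t-d$, and let $\omega^\perp$ stack the vectors $(I-BB^\dagger)\omega_t$. For the same $t$, define

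$$
r_t(\theta,\Xi)=B^\dagger\omega_t+\sum_{s=t+1}^{\nu}B^T(A^T)^{s-t-1}\theta\tilde y_s-\Xi_t\,\omega^\perp,\tag{17}
$$

where the $\Xi_t$ are free matrices. With $z=[y_1^T,\dots,y_\nu^T,1]^T$, the stacked residual is $\Lambda(\theta,\Xi)z$, and $\Lambda$ is affine in $(\theta,\Xi)$.

Let $\Sigma$ have $\Sigma_v$ as its top left block and zeros elsewhere, and put

$$
\hat S=\frac1{M_\nu}\sum_i z^i(z^i)^T,\qquad\hat U=\frac1{M_\nu}\sum_i z^i(\tilde y_1^i)^T-\Sigma .
$$

Let $(\hat\theta_M,\hat\Xi)$ be the minimum-norm solution of the linear least-squares problem

$$
\min_{\theta,\Xi}\ \Psi(\Lambda(\theta,\Xi)),\qquad
\Psi(\Lambda)=\|\Lambda\hat U\|_F^2+\frac1{M_\nu}\operatorname{tr}(\Lambda\hat S\Lambda^T).\tag{18}
$$

If $M_\nu=0$, set $\hat\theta_M=0$.

Fitting optimality residuals is standard [12], and the errors-in-variables nature of that fit is studied in [13]. The first term of $\Psi$ uses the initial state as an instrument. Adding a small least-squares term makes (18) a variant of the $k$-class estimators of econometrics [14]. Here that term controls regressors whose variance is unbounded over $\Theta(\varphi,0)$.

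### 5.2 Uniform consistency analysis

**Theorem 5.1 (Uniform rate).** *Under Assumptions 2.1 and 2.2, let $\nu\ge\bar\kappa+1$, and let $\bar\theta=[\bar Q\;\,\bar q]\in\Theta(\varphi,0)$ be the true parameter. For all $M\ge1$ and $\varepsilon>0$, the bound*

$$
\mathbb P_{\bar\theta}\big(\|\hat\theta_M-\bar\theta\|_F\ge\varepsilon\big)\le\frac{C\gamma}{\varepsilon\sqrt M}+\frac CM\tag{19}
$$

*holds with $\gamma=1$ in each of the following cases:*

1. *$\nu\ge2\bar\kappa$;*
2. *$\bar Q\succeq0$;*
3. *$\Sigma_w=0$;*
4. *$\Sigma_v=0$.*

*It also holds with $\gamma=\delta^{-1/2}$ whenever $\bar\theta\in\Theta(\varphi,\delta)$ and $\delta>0$.*

**Proof.** Let $S=\mathbb E[zz^T]$, $U=\mathbb E[z\tilde y_1^T]-\Sigma$ and $\|\Lambda\|_S^2=\operatorname{tr}(\Lambda S\Lambda^T)$.

*Step 1: identification.* We show that, for all $(\theta,\Xi)$,

$$
\|\theta-\bar\theta\|_F\le C\|\Lambda(\theta,\Xi)U\|_F .\tag{20}
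$$

The correction $\Sigma$ makes $U$ equal to its value without observation noise. In that case $\omega_t=Bu_t+w_t$. By (3), $r_t(\bar\theta,\Xi)$ is then linear in the process noise, and hence uncorrelated with $\tilde x_1$. Thus $\Lambda(\bar\theta,\Xi)U=0$ for every $\Xi$.

Let $S_1=\mathbb E[\tilde x_1\tilde x_1^T]\succ0$ and $\Delta_j=B^T(A^T)^j(\theta-\bar\theta)$. Lemma 3.2 gives $\mathbb E[\tilde x_s\tilde x_1^T]=X_sX_1^{-1}S_1$. So the block row of $\Lambda(\theta,\Xi)US_1^{-1}X_1$ with $t=\nu-1-j$ is

$$
\Delta_j+\sum_{i=0}^{j-1}\Delta_iX_{\nu-j+i},\qquad j=0:\bar\kappa-1 .
$$

The $X_s$ are bounded, so induction gives $\|\Delta_j\|_F\le C\|\Lambda(\theta,\Xi)U\|_F$. Since $\mathcal C_{\bar\kappa}$ has rank $n$, (20) follows.

*Step 2: the true residual.* We find $\bar\Xi$ such that $\bar\Lambda=\Lambda(\bar\theta,\bar\Xi)$ satisfies $\|\bar\Lambda\|_S\le C\gamma$. By (3),

$$
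r_t(\bar\theta,\Xi)=B^\dagger(w_t+v_{t+1}-Av_t)+\sum_{s=t+1}^{\nu}B^T(A^T)^{s-t-1}(\bar Qv_s+P_sw_{s-1})-\Xi_t\omega^\perp .
$$

Only the terms containing $P_s$ need attention.

In cases 1)–3), take $\bar\Xi=0$. In case 1) we have $s\ge\nu-\bar\kappa+1\ge\bar\kappa+1$, so part 2) of Lemma 3.1 applies. It also applies in case 2). In case 3) these terms vanish.

In case 4), $\omega^\perp$ consists of the vectors $(I-BB^\dagger)w_{s-1}$, and we choose $\bar\Xi$ to cancel their contribution. The remaining terms $B^T(A^T)^{s-t-1}P_sBB^\dagger w_{s-1}$ are bounded in $L^2$ by part 1) of Lemma 3.1.

For $\bar\theta\in\Theta(\varphi,\delta)$, take $\bar\Xi=0$ and use part 3) of Lemma 3.1.

*Step 3: concentration.* The vector $z$ is a linear function of $\xi=(\bar x,w_{1:\nu-1},v_{1:\nu},1)$, whose law does not depend on $\bar\theta$. Let $S_\xi$ and $\hat S_\xi$ be the true and empirical second moments of $\xi$, and put

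$$
\chi=\|(S_\xi^\dagger)^{1/2}(\hat S_\xi-S_\xi)(S_\xi^\dagger)^{1/2}\| .
$$

Finite fourth moments give $\mathbb E[\chi^2\mid M_\nu]\le C/M_\nu$. Almost surely $\xi\in\operatorname{Im}S_\xi$, and $\|\tilde y_1\|_{L^2}\le C$. Hence, simultaneously for all $\Lambda$,

$$
\|\Lambda(\hat U-U)\|_F\le C\chi\|\Lambda\|_S,\qquad
\big|\operatorname{tr}(\Lambda(\hat S-S)\Lambda^T)\big|\le\chi\|\Lambda\|_S^2 .\tag{21}
$$

Fix $\ell\ge1$. By Chebyshev's inequality, the event

$$
M_\nu\ge\tfrac12M\,\mathbb P(N=\nu),\qquad\chi\le\tfrac12,\qquad\chi^2\le\ell/M_\nu
$$

fails with probability at most $C/\ell+C/M$.

On this event, let $\hat\Lambda=\Lambda(\hat\theta_M,\hat\Xi)$. Using $\bar\Lambda U=0$, Step 2 and (21), we get

$$
\Psi(\hat\Lambda)\le\Psi(\bar\Lambda)\le\frac{C\ell\gamma^2}{M_\nu},\qquad
\|\hat\Lambda\|_S^2\le2M_\nu\Psi(\hat\Lambda).
$$

It follows that

$$
\|\hat\Lambda U\|_F\le\|\hat\Lambda\hat U\|_F+C\chi\|\hat\Lambda\|_S\le C\sqrt{\ell\,\Psi(\hat\Lambda)} .
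$$

By (20), $\|\hat\theta_M-\bar\theta\|_F\le C_1\ell\gamma/\sqrt M$ for a constant $C_1$. Choose $\ell=\varepsilon\sqrt M/(2C_1\gamma)$ to obtain (19). If this value is below one, (19) is trivial for $C\ge2C_1$. ∎

**Remark 5.2.** The estimator uses neither $\varphi$, $\delta$ nor $\Sigma_w$. If $\nu\ge\bar\kappa+2$, the residuals do not involve $y_1$. Then $\Lambda\Sigma=0$, so $\Sigma_v$ is not needed either.

**Theorem 5.3 (Sharp horizon).** *Under Assumptions 2.1–2.3, suppose that $\underline\kappa=\bar\kappa=\kappa$ and that $\varphi$ is large enough. A uniformly consistent estimator on $\Theta(\varphi,0)$ exists if and only if $\nu\ge2\kappa$. In that case the minimax rate in probability is $M^{-1/2}$, and (18) attains it. For $m=1$ the condition is $\nu\ge2n$.*

**Proof.** Necessity follows from Theorem 4.2 and Remark 4.3. Sufficiency and the rate follow from Theorem 5.1.

To see that the rate is optimal, compare $\theta=0$ with $\theta'=[2\varepsilon I\;\,0]$. The gains are smooth near $\theta=0$, so $\varrho\le C\varepsilon$ in Lemma 4.1. By (15), $\mathcal E_M(\varepsilon;\varphi,0)\ge\frac12-C\varepsilon\sqrt M$ for all small $\varepsilon$. ∎

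## 6 An explicit example

The smallest case can be computed by hand. Let $N=\nu=3$ and $d=q=0$, and let $\bar x$, $w_t$ and $v_t$ be standard Gaussian. For $\alpha\in\{1,2\}$ and $0<h\le\frac12$, take

$$
A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
B=\begin{bmatrix}1\\0\end{bmatrix},\qquad
Q=\begin{bmatrix}h^3-1&\alpha h^2\\ \alpha h^2&\alpha+\alpha^2h-h^3\end{bmatrix}.
$$

Then $\mathfrak R_2=h^3$ and $\mathfrak R_1=\alpha$, so both costs are well-posed. They are identifiable by [1, Prop. 4.1], since $\nu=n+1$. As $h\to0$ they tend to $\operatorname{diag}(-1,1)$ and $\operatorname{diag}(-1,2)$. The closed-loop matrices are

$$
A_1=\begin{bmatrix}-h^{-1}-h^2&1/\alpha\\1&0\end{bmatrix},\qquad
A_2=\begin{bmatrix}-\alpha/h&h^{-3}\\1&0\end{bmatrix}.
$$

In the first step, $\alpha$ has an effect of order $1$, while the observation error is amplified by $h^{-1}$. In the second step its effect has order $h^{-2}$, while the amplification is $h^{-3}$.

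To make this precise, let $K_t$ belong to $\alpha=1$ and $K_t'$ to $\alpha=2$. Direct calculation gives $\|T_1B\|^2\le2h^2$ and $\|T_2B\|^2\le h^6$. Therefore

$$
\varrho^2\le\tfrac12h^2+h^4\big((h^{-1}+h^2)^2+\tfrac54\big)\le3h^2 .
$$

By Lemma 4.1 and (15), telling the two agents apart with error probability at most $1/4$ requires at least $c\,h^{-2}$ trajectories as $h\to0$.

## 7 Conclusion

For noisy indefinite linear-quadratic IOC, uniform consistency can require almost twice the horizon that identifiability does. With equal controllability indices $\kappa$, nondegenerate Gaussian data and a large enough norm bound, the threshold is exactly $2\kappa$. The first $\kappa-1$ steps can be masked by large gains, and $\kappa$ further steps are needed to determine the cost. No extra horizon is needed if the cost is positive semi-definite or either noise is absent.

Two gaps remain. For unequal indices, we only show that $\nu\ge2\underline\kappa$ is necessary and $\nu\ge2\bar\kappa$ is sufficient. For equal indices and $\kappa<\nu<2\kappa$, the sample size needed at a fixed small accuracy and margin $\delta\to0$ lies between the orders $\delta^{-2/(2(\nu-\kappa)+1)}$ and $\delta^{-1}$. We have not determined the exact exponent.

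## Appendix A Deferred proofs

**Proof of Lemma 3.3.** We first choose a symmetric $G$ supported on its first and last block rows and columns, using the second formula in (4).

Let $s=\tau+l$ with $l=0:k-2$. The sum contains no block from the last row or column, and it reduces to $G_{1,l+1}$. Set $G_{1,l+1}=-H_{\tau+l,\tau}(0)$, which is symmetric when $l=0$.

Let $s=\tau-l$ with $l=1:\tau-1$. Since $l\le k-1$, the sum contains exactly one block from the last row or column, namely $G_{k,k-l}$. Choose it so that $H_{s\tau}=0$, and set all unassigned blocks to zero. As $\nu-1=\tau+k-2$, all of block column $\tau$ now vanishes.

Next, choose $a_1,\dots,a_k$ whose partial sums $a_1+\dots+a_i$ equal $0$ for $i=k-1$ and $1$ for every other $i$. Add $\lambda\operatorname{diag}(a_1I,\dots,a_kI)$ to $G$. By (4), this leaves the off-diagonal blocks of $H$ unchanged and adds

$$
\lambda\,(a_1+\dots+a_{\min\{k,\nu-t\}})\,I
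$$

to $H_{tt}$. The increment is zero for $t=\tau$ and $\lambda I$ otherwise. For large $\lambda$ we get $H^\circ\succ0$. ∎

**Proof of Lemma 4.1.** Apply the following affine bijection to the observations:

$$
e_t=y_t-\mathbb E\bar x\quad(t\le t_0),\qquad
e_{t+1}=T_t(y_{t+1}-Ay_t+BK_t\tilde y_t-d)\quad(t\ge t_0).
$$

Drive both closed loops with the same initial state and noises, and call the resulting Gaussian vectors $e$ and $e'$. They agree up to index $t_0$. For $t\ge t_0$,

$$
e_{t+1}=T_t(w_t+v_{t+1}-A_tv_t),\qquad e'_{t+1}=e_{t+1}-T_tB(K_t'-K_t)\tilde x_t' .
$$

Thus $\mathbb Ee=0$ and $\|e'-e\|_{L^2}=\varrho$.

We claim that $V:=\operatorname{cov}(e)\succeq cI$, with $c$ independent of the gains. Fix $g=(g_1,\dots,g_\nu)$. Put $b_t=g_t$ for $t\le t_0$, and $b_{t+1}=T_tg_{t+1}$ for $t\ge t_0$. The coefficients of the independent Gaussian vectors in $g^Te$ include:

- $b_1+\dots+b_{t_0}$ for $\bar x$;
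- $b_t$ for $v_t$, when $t<t_0$;
- $b_{t+1}$ for $w_t$ and $b_t-A_t^Tb_{t+1}$ for $v_t$, when $t_0\le t<\nu$.

By Assumption 2.3, each of these has squared norm at most $Cg^TVg$. The same then holds for every $b_t$ and every $A_t^Tb_{t+1}$ with $t\ge t_0$. For such $t$ we have $\|g_{t+1}\|^2=\|b_{t+1}\|^2+\|A_t^Tb_{t+1}\|^2$. Hence $\|g\|^2\le Cg^TVg$, which proves the claim.

Now $V^{-1/2}e$ is standard Gaussian, and the Gaussian vector $V^{-1/2}e'$ is within $C\varrho$ of it in $L^2$. For $\varrho\le1$, its mean $\mu$ and its covariance eigenvalues $\lambda_i$ therefore satisfy $\|\mu\|\le C\varrho$ and $|\lambda_i-1|\le C\varrho$. For small $\varrho$ all $\lambda_i\ge\frac12$, and so

$$
\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)=\tfrac12\|\mu\|^2+\tfrac12\sum_i(\lambda_i-1-\log\lambda_i)\le C\varrho^2 .\qquad∎
$$
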